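# How much warm-up does perturbed-history exploration need in generalised linear bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case regret of perturbed-history exploration on a fixed action set, as a function of its warm-up. For logistic, Poisson and other non-Gaussian families, a warm-up of about $d^2w$ steps gives regret $\min\{n,\sqrt n\,e^{\Theta(d/(w+\log n))}\}$, up to factors polynomial in $d$ and $\log n$. About $d^3$ steps are therefore necessary and sufficient for a polynomial guarantee at all horizons, and that many also give variance-sensitive regret. Without a warm-up, the regret can be $n/\mathrm{polylog}\,n$ in dimension $O(\log^2n)$, and larger perturbations do not help.

## 1 Introduction

There are two common ways to randomise a maximum-likelihood estimate in a generalised linear bandit. Gaussian Thompson sampling adds noise to the estimate (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Perturbed-history exploration adds noise to the rewards, or equivalently a random linear term to the loss, and fits the model again (Kveton et al., 2020; Janz et al., 2024). The first is the linearisation of the second, and the two coincide for Gaussian rewards.

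Perneczky, Abeille and Janz (2026) report a flaw in the variance-sensitive analysis of Janz et al. (2024), and recover the guarantee for the linearised sampler. They use a warm-up of $\tilde O(d^3)$ steps. For their sampler, the warm-up serves only to sharpen the dependence on the variance: if constants may depend on the reward family and the parameter norm, then Gaussian sampling has $\tilde O(d^{3/2}\sqrt n)$ regret without one (Abeille and Lazaric, 2017, Appendix F).

We ask what this warm-up does once the linearisation is undone. It then turns out to be indispensable, and its length is the right one up to logarithms. We show this through matching upper and lower bounds at every warm-up length.

The obstruction is bias. With perturbation scale $a$, an arm played $a^2m$ times has a sampled natural parameter with standard deviation of order $m^{-1/2}$ and bias of order $1/m$. Averaging over $d$ such arms preserves the bias but divides the standard deviation by $\sqrt d$. Optimism in the averaged direction can thus have probability $e^{-\Theta(d/m)}$. A warm-up raises $m$, whereas increasing $a$ only rescales time.

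For the upper bound, we show that no design is worse than this. We also show that the algorithm warms itself up, in an averaged sense, to $m\approx\log n$. The second step uses the Gaussian Poincaré inequality.

The analyses of Kveton et al. (2020), Janz et al. (2024) and Sun et al. (2025) all begin with forced exploration, and we know of no earlier proof that it is needed. The bias of likelihood estimates, and its growth with dimension, are classical (Portnoy, 1988; Cordeiro and McCullagh, 1991). Accumulating coordinatewise biases to defeat optimism is an idea of Hamidi and Bayati (2020), whose linear examples are cured by inflation. Jaiswal et al. (2026) study tempered posteriors, a different non-Gaussian sampler that we do not treat.

## 2 Problem setting

**Natural exponential family.** Let $Q$ be a non-degenerate distribution on $\mathbb R$ whose cumulant generating function $\psi$ is finite everywhere. The distribution $P_u(dy)=e^{uy-\psi(u)}Q(dy)$ has mean $\mu(u)=\psi'(u)$ and variance $\nu(u)=\psi''(u)$. We assume that, for some $M\ge1$,
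$$|\nu'|\le M\nu\ \text{ on }\mathbb R,\qquad \sup_{u\le0}\nu(u)<\infty .$$
This covers the Gaussian and Poisson families and every $Q$ with bounded support. The first condition gives $\nu(u+y)\le e^{M|y|}\nu(u)$.

**Bandit environment.** An instance consists of a compact subset $\mathcal X$ of the unit ball of $\mathbb R^d$ and an unknown $\theta_\star$ with $\|\theta_\star\|_2\le b$, where $b\ge1$. At step $t$, the learner plays $X_t\in\mathcal X$ and receives $Y_t\sim P_{\langle X_t,\theta_\star\rangle}$. Let $x_\star$ be an optimal arm, and put $u_\star=\langle x_\star,\theta_\star\rangle$ and $\nu_\star=\nu(u_\star)$. The regret at horizon $n\ge3$ is
$$R_n=\sum_{t=1}^n\big(\mu(u_\star)-\mu(\langle X_t,\theta_\star\rangle)\big).$$

**Problem-specific quantities.** Put $B=b+1$ and
$$L=1\vee\sup_{u\le B}\nu(u),\qquad \kappa=1\vee\sup_{|u|\le B}\frac1{\nu(u)},\qquad \Delta=\mu(b)-\mu(-b),\qquad \ell_n=\log(4nL).$$
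The letters $c$ and $C$ denote positive constants that depend only on $Q$, $M$ and $b$. Those without a subscript may change between occurrences.

## 3 Algorithm and main results

**Tuning.** Fix a perturbation scale and a regulariser
$$a\ge a_0:=b\vee4\sqrt{Mbd\ell_n},\qquad \lambda=a^2/b^2 .$$
The scale $a_0$ is the usual confidence radius (Lemma 5). Define
$$\mathcal L_t(\theta)=\frac\lambda2\|\theta\|_2^2+\sum_{j\le t}\big(\psi(\langle X_j,\theta\rangle)-Y_j\langle X_j,\theta\rangle\big),\qquad \hat\theta_t=\operatorname{argmin}\mathcal L_t,$$
$$V_t=\lambda I+\sum_{j\le t}X_jX_j^\top,\qquad G_t=\lambda I+\sum_{j\le t}v_{j,t}X_jX_j^\top .$$
The weights $v_{j,t}\in[1/\kappa,L]$ may be any functions of the first $t$ observations. The *fitted weights* are the values of $\nu$ at $\langle X_j,\hat\theta_t\rangle$, with the argument clipped to $[-B,B]$.

**Algorithm.** There are two phases.

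1. *Warm-up at level $w\ge0$.* While $a^2w\max_{x\in\mathcal X}\|x\|^2_{V_t^{-1}}>1$ and $t<n$, play an arm attaining the maximum. Let $\tau$ be the number of such steps. Level $w=0$ means no warm-up.
2. *Perturbed-history exploration.* For $t>\tau$, draw an independent $\eta_t\sim\mathcal N(0,I_d)$ and take
$$\theta_t=\operatorname*{argmin}_\theta\big\{\mathcal L_{t-1}(\theta)-a\langle G_{t-1}^{1/2}\eta_t,\theta\rangle\big\},\qquad X_t\in\operatorname*{argmax}_{x\in\mathcal X}\langle x,\theta_t\rangle .$$

Fitted weights give the method of Janz et al. (2024), up to clipping. Constant weights give the reward perturbations of Kveton et al. (2020), with a randomly centred regulariser.

Replacing $\mathcal L_{t-1}$ by $\frac12\|\theta-\hat\theta_{t-1}\|^2_{G_{t-1}}$ gives a Gaussian sampler of the form studied by Perneczky et al. (2026). Phase 1 is their warm-up, which they run at level $w\asymp d+\log n$. The elliptical potential lemma (Lattimore and Szepesvári, 2020, Lemma 19.4) gives $\sum_{t\le n}\|X_t\|^2_{V_{t-1}^{-1}}\le2d\ell_n$, and hence
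$$\tau\le2a^2wd\ell_n .$$

**Main results.** The upper bound holds at every warm-up level.

**Theorem 1 (Regret bounds).** *Let $a=a_0$.*

*(a) For all $w\ge0$ and all weights,*
$$\mathbb ER_n\le\Delta\tau+C(d\ell_n)^5\sqrt n\,\exp\Big(\frac{Cd}{w+\log n}\Big).$$

*(b) With fitted weights and $w\ge C(d+\log n)$, for an absolute constant $A$,*
$$\mathbb ER_n\le\Delta(\tau+1)+A\,a_0\big(\sqrt d+\sqrt{\log n}\big)\sqrt{\nu_\star nd\,\ell_n}.$$

The lower bound allows any larger scale and any warm-up procedure.

**Theorem 2 (Lower bound).** *Suppose that $Q$ is not Gaussian. Take any $a\ge a_0$ and any weights. Replace phase 1 by any policy that stops within $\min\{a^2dw,\,n/2\}$ steps whenever $|\mathcal X|\le d+2$. Then there is an instance with at most $d+2$ arms and $\|\theta_\star\|_2\le1$ on which*
$$\mathbb ER_n\ge(d\ell_n)^{-C}\min\Big\{n,\ \sqrt n\,\exp\Big(\frac{cd}{w+\log n}\Big)\Big\}.$$

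**Corollary 3 (Worst-case regret).** *Suppose that $Q$ is not Gaussian, $a=a_0$ and $0\le w\le d$. For the two-phase algorithm, with the supremum taken over instances,*
$$(d\ell_n)^{-C}\min\big\{n,\sqrt n\,e^{cd/(w+\log n)}\big\}\ \le\ \sup\mathbb ER_n\ \le\ (d\ell_n)^{C}\min\big\{n,\sqrt n\,e^{Cd/(w+\log n)}\big\}.$$

**Remark (The threshold).** Take $n=\lceil e^{\log^2d}\rceil$, fix $\varepsilon>0$ and let $d\to\infty$. Every warm-up of at most $d^{3-\varepsilon}$ steps leaves worst-case regret $n^{1-o(1)}$, while $d^{3+o(1)}$ steps of phase 1 give $n^{1/2+o(1)}$. With no warm-up, the regret can be $n/\mathrm{polylog}\,n$ already when $d=\lceil C\log^2n\rceil$. The exponential factor becomes a constant once $n\ge e^d$.

**Remark (Scope).** Since $b$ may be any upper bound on $\|\theta_\star\|_2$, Theorem 2 covers every fixed ratio $\lambda/a^2\le1$. We do not treat ratios that vary with $d$ or $n$, or scales below $a_0$. Only part (b) of Theorem 1 is variance-sensitive.

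The obstruction can also be removed by a coin toss between the sample and its reflection, the latter being the analogue of the basic bootstrap (Davison and Hinkley, 1997).

**Proposition 4 (Reflection).** *Let $a=a_0$ and $w=0$. If $\theta_t$ is replaced by $2\hat\theta_{t-1}-\theta_t$ with probability $1/2$, independently at each step, then $\mathbb ER_n\le C(d\ell_n)^{5/2}\sqrt n$.*

## 4 Proof of the upper bounds

Write $u_j=\langle X_j,\theta_\star\rangle$, $\nu_j=\nu(u_j)$ and $H_t=\lambda I+\sum_{j\le t}\nu_jX_jX_j^\top$. Fix a step $t$ and condition on the past. Sums over $j$ run over $j<t$. Put $\alpha=\lambda/a^2=b^{-2}$ and
$$V=\frac{V_{t-1}}{a^2},\qquad H=\frac{H_{t-1}}{a^2},\qquad \Sigma=\frac{G_{t-1}}{a^2},\qquad s_j=\|X_j\|_{V^{-1}} .$$
Then
$$\kappa^{-1}V\preceq H,\Sigma\preceq LV,\qquad s_j\le b,\qquad a^{-2}\sum_js_j^2\le d. \tag{1}$$
After phase 1, we also have $\|x\|^2_{V^{-1}}\le1/w$ for all $x\in\mathcal X$.

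Let $D_j(y)=\mu(u_j+y)-\mu(u_j)$ and
$$F(h)=\alpha h+a^{-2}\sum_jD_j(\langle X_j,h\rangle)X_j,\qquad z=-a^{-2}\nabla\mathcal L_{t-1}(\theta_\star).$$
The map $F$ is the gradient of a smooth, strongly convex function, so it is a diffeomorphism of $\mathbb R^d$. The first-order conditions give
$$\hat\theta_{t-1}-\theta_\star=F^{-1}(z),\qquad \theta_t-\theta_\star=F^{-1}(z+\zeta),\qquad \zeta\sim\mathcal N(0,\Sigma).$$
Let $\mathbb P_v$ be the law of $F^{-1}(v+\zeta)$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives, for every Borel set $E$,
$$\mathbb P_v(E)\le\exp\big(\tfrac12\|v-v'\|^2_{\Sigma^{-1}}\big)\,\mathbb P_{v'}(E)^{1/2}. \tag{2}$$

Call the step *regular* if $\|z\|_{H^{-1}}\le2$. In that case $\|z\|_{\Sigma^{-1}}\le C$. The next lemma is proved in Appendix C.

**Lemma 5 (Confidence).** *Under any policy, all steps $t\le n$ are regular with probability at least $1-n^{-2}$.*

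Call $h\in\mathbb R^d$ *optimistic* if $\max_{x\in\mathcal X}\langle x,\theta_\star+h\rangle\ge u_\star$. Call it *wild* if this maximum exceeds $B$, and *tame* otherwise. Write $\|h\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,h\rangle|$.

**Lemma 6 (Properties of the fit).** *Let $K\ge1$.*

*(a) If $\|F(h)\|_{H^{-1}}\le K$, then $\|h\|_H\le CK^3$.*

*(b) If, in addition, phase 1 has ended and $w\ge16\kappa M^2K^2$, then $\|h\|_H\le4K/3$ and $M\|h\|_{\mathcal X}\le1/3$.*

*(c) If $h$ and $h'$ are tame and $F(h')-F(h)=rx$ with $r\ge0$, then $\langle x,h'-h\rangle\ge r\|x\|^2_{V^{-1}}/L$.*

*Proof.* We have $yD_j(y)\ge\nu_j|y|(1-e^{-M|y|})/M\ge\nu_jy^2/(1+M|y|)$. Therefore
$$\alpha\|h\|_2^2\ \vee\ \frac{\|h\|_H^2}{1+M\|h\|_{\mathcal X}}\ \le\ \langle F(h),h\rangle\ \le\ K\|h\|_H .$$
This gives $\|h\|_H\le K(1+M\|h\|_{\mathcal X})$ and then $\alpha\|h\|_2^2\le K^2(1+M\|h\|_2)$. Hence $\|h\|_2\le CK^2$, and (a) follows. For (b), substitute $\|h\|_{\mathcal X}\le\sqrt{\kappa/w}\,\|h\|_H\le\|h\|_H/(4MK)$ in the bound on $\|h\|_H$.

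For (c), the tame set is convex, and $F'\preceq LV$ on it because every $X_j$ belongs to $\mathcal X$. If $\bar F$ is the average of $F'$ over the segment from $h$ to $h'$, then $h'-h=r\bar F^{-1}x$ and $\bar F\preceq LV$. ∎

The probability of optimism is governed by
$$S=a^{-2}\sum_js_j^4,$$
a rescaled sum of squared leverages. The next two propositions are proved in Appendices A and B.

**Proposition 7 (Optimism).** *For every history,*
$$\mathbb P_z(\text{optimistic})\ge\tfrac14\exp\big(-2\|z\|^2_{\Sigma^{-1}}-CS\big).$$

By (1), phase 1 ensures $S\le d/w$. The absence of wild samples has the same effect.

**Proposition 8 (Implicit warm-up).** *At a regular step, if $\mathbb P_z(\text{wild})\le e^{-\Lambda}$ for some $\Lambda>0$, then $S\le Cd/\Lambda$.*

We pass from optimism to regret by the argument of Agrawal and Goyal (2013). Write $\operatorname{gap}(x)=u_\star-\langle x,\theta_\star\rangle$.

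**Lemma 9 (One-step bound).** *Let $h$ be random, and let $X$ maximise $\langle x,\theta_\star+h\rangle$ over $\mathcal X$. Put $E=\{\|h\|_H\le K\}$ and $\sigma(x)=K\|x\|_{H^{-1}}$. If $h$ is optimistic with probability at least $p$ and $\mathbb P(E^c)\le p/2$, then*
$$\mathbb E[\operatorname{gap}(X)\mathbf 1_E]\le(5/p)\,\mathbb E[\sigma(X)\mathbf 1_E].$$

*Proof.* Let $\bar x$ minimise $\sigma$ over the compact set $\{x\in\mathcal X:\operatorname{gap}(x)\le\sigma(x)\}$, which contains $x_\star$. On $E$,
$$\operatorname{gap}(X)\le\operatorname{gap}(\bar x)+\langle X-\bar x,h\rangle\le2\sigma(\bar x)+\sigma(X).$$
If $h$ is also optimistic, then $\operatorname{gap}(X)\le\langle X,h\rangle\le\sigma(X)$, so $\sigma(X)\ge\sigma(\bar x)$. Thus $\mathbb E[\sigma(X)\mathbf 1_E]\ge p\,\sigma(\bar x)/2$. ∎

Let $\Gamma=\sqrt d+8\sqrt{\log n}$. Gaussian concentration gives $\mathbb P(\|\zeta\|_{\Sigma^{-1}}>\Gamma)\le n^{-32}$. Irregular steps and steps with $\|\zeta\|_{\Sigma^{-1}}>\Gamma$ therefore contribute at most $\Delta$ to the expected regret.

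**Proof of Theorem 1(a).** At a regular step, Lemma 6(a) gives $\mathbb P(E^c)\le n^{-32}$ with $K=C\Gamma^3$. Write $\sigma_t$ for the function $\sigma$ at step $t$. By (1) and the elliptical potential lemma,
$$\sum_t\sigma_t(X_t)^2\le2\kappa K^2a^2d\ell_n\le C(d\ell_n)^5. \tag{3}$$

First consider regular steps at which $\mathbb P_z(\text{wild})>n^{-1/2}$. A wild sample in $E$ has $\sigma_t(X_t)\ge\langle X_t,h\rangle\ge1$. The conditional mean of $\sigma_t(X_t)^2$ is therefore at least $n^{-1/2}/2$. By (3), the expected number of these steps is at most $C(d\ell_n)^5\sqrt n$.

At every other regular step after the warm-up, Proposition 8 and the bound $S\le d/w$ give $S\le Cd/(w+\log n)$. By Proposition 7, the probability of optimism is at least
$$p=c\exp\big(-Cd/(w+\log n)\big).$$
If $p<2n^{-32}$, the claim follows from $R_n\le\Delta n$. Otherwise, Lemma 9, Cauchy–Schwarz and (3) bound the contribution of these steps by $Cp^{-1}(d\ell_n)^{5/2}\sqrt n$. ∎

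**Proof of Theorem 1(b).** Take the constant in the hypothesis large enough that $w\ge64\kappa M^2\Gamma^2\vee\kappa L$ and that the term $CS$ in Proposition 7 is at most one. Consider a regular step after the warm-up.

Lemma 6(b), applied to $F^{-1}(z)$, shows that the fitted weights are within a factor $e$ of the $\nu_j$. Thus $e^{-1}H\preceq\Sigma\preceq eH$. Proposition 7 now gives optimism with probability at least $p=e^{-8e-1}/4\ge2n^{-32}$.

If $\|\zeta\|_{\Sigma^{-1}}\le\Gamma$, then $\|z+\zeta\|_{H^{-1}}\le2\Gamma$. By Lemma 6(b), Lemma 9 therefore applies with $K=3\Gamma$. On $E$ we have $\operatorname{gap}(X_t)\le2\|h\|_{\mathcal X}\le1/M$, so $\nu$ is within a factor $e$ of $\nu_\star$ on $[u_t,u_\star]$. Conditionally on the past, and for an absolute constant $A'$,
$$\mathbb E\big[(\mu(u_\star)-\mu(u_t))\mathbf 1_E\big]\le A'a\Gamma\sqrt{\nu_\star}\ \mathbb E\big[\sqrt{\nu_t}\,\|X_t\|_{H_{t-1}^{-1}}\big].$$
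For $t>\tau$, each term $\nu_t\|X_t\|^2_{H_{t-1}^{-1}}$ is at most $\kappa L/w\le1$. By the elliptical potential lemma, these terms sum to at most $2d\ell_n$. Cauchy–Schwarz completes the proof. ∎

**Proof of Proposition 4.** Consider a regular step, and put $\hat h=F^{-1}(z)$ and $s=\|x_\star\|_{V^{-1}}$. Lemma 6(a) gives $\|\hat h\|_V\le C_0$. If $s=0$, every sample is optimistic. Otherwise, let
$$E'=\{h:\ h\text{ is wild, or }|\langle x_\star,h-\hat h\rangle|\ge C_0s\}.$$
For $h\in E'$, one of $h$ and $2\hat h-h$ is optimistic.

Take $r=2LC_0/s$. By Lemma 6(c), at least one of $F^{-1}(z+\zeta)$ and $F^{-1}(z+rx_\star+\zeta)$ lies in $E'$. Thus $\mathbb P_z(E')+\mathbb P_{z+rx_\star}(E')\ge1$, and (2) gives $\mathbb P_z(E')\ge c$.

The modified sampler is therefore optimistic with probability at least $c/2$. Both candidates have $H$-norm at most $C\Gamma^3$ when $\|\zeta\|_{\Sigma^{-1}}\le\Gamma$. Lemma 9 and (3) prove the claim for $n\ge C$, and it is trivial for smaller $n$. ∎

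## 5 Proof of the lower bound

The function $\psi$ is real analytic, and it is quadratic only if $Q$ is Gaussian. We may therefore fix $u_0\in(0,1/2]$ with $\nu'(-u_0)\ne0$. Let $\varsigma$ be the sign of $\nu'(-u_0)$, and put $D(y)=\mu(y-u_0)-\mu(-u_0)$. The next lemma is proved in Appendix C.

**Lemma 10 (Bias in one dimension).** *Let $\alpha'=4/b^2$. There are positive constants $\gamma,\varepsilon_0,m_0,c_1$ with the following property. If $m\ge m_0$, $v\in[1/\kappa,L]$, $|\varepsilon|\le\varepsilon_0$ and $\chi\sim\mathcal N(\varepsilon,\alpha'+mv)$, then $f(y)=\alpha'y+mD(y)$ satisfies*
$$\mathbb E\exp\big(\gamma\varsigma f^{-1}(\chi)\big)\le e^{-c_1/m}.$$

At a regular step, (2) gives
$$c\,\mathbb P_0(E)^2\le\mathbb P_z(E)\le C\,\mathbb P_0(E)^{1/2}. \tag{4}$$
It thus suffices to estimate probabilities under $\mathbb P_0$, where the reward noise is absent.

**Proof of Theorem 2.**

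*Reductions.* Every policy has regret at least $c\sqrt n$ on one of the instances $\mathcal X=\{\pm e_1\}$, $\theta_\star=\pm e_1/\sqrt n$. Indeed, the two interaction laws have relative entropy at most $2L$, and the Bretagnolle–Huber inequality applies (Lattimore and Szepesvári, 2020, Theorem 14.2). This proves the theorem when $d/(w+\log n)$ is at most any given constant. With
$$W=w+\log n+\sqrt d,$$
we may therefore assume that $d$ and $d/W$ exceed any given constant.

Next suppose that $a^2>nd^{-13}$. Take $\mathcal X=\{0,e_1\}$ and $\theta_\star=-e_1$, and let $N_1$ be the total number of plays of $e_1$. Consider a regular step of phase 2 preceded by fewer than $a^2$ such plays. Under $\mathbb P_0$, the arm $e_1$ is chosen whenever $\zeta_1>\alpha+L$, which has probability at least $c$. By (4),
$$\mathbb EN_1\ge cn\big(\mathbb P(N_1<a^2)-n^{-2}\big).$$
Also $\mathbb EN_1\ge a^2\,\mathbb P(N_1\ge a^2)$. The regret is thus at least $c\min\{n,a^2\}$, which suffices. From now on, $a^2\le nd^{-13}$.

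*The instance.* Doubling the arms, halving the parameter and multiplying $\lambda$ by four leaves phase 2 unchanged. It also preserves $\|z\|_{H^{-1}}$, $\|F(h)\|_{H^{-1}}$ and $\|h\|_H$. We may thus use arms of norm at most two, a parameter of norm at most $1/2$, and $\alpha'$ in place of $\alpha$.

Let $k=d-1$, and let $e_0,\dots,e_k$ be the standard basis. Two parameters $g\in(0,1/2]$ and $N\ge a^2$ will be chosen below, and no constant depends on them. Put $\rho=d^{-6}a/\sqrt N$ and $\theta_\star=u_0e_0$. The arms are
$$\pm e_0,\qquad x_i=e_i-e_0\quad(1\le i\le k),\qquad x_\star=e_0+\rho\Big(ge_0+\frac\varsigma k\sum_{i=1}^ke_i\Big).$$
We call the $x_i$ *probes*. The arm $x_\star$ is optimal, and each other arm incurs regret at least $c\rho g$ per play.

*The sample in coordinates.* Fix a step before which $x_\star$ has been played at most $N$ times. Let $a^2m_x$ be the number of earlier plays of $x$, and let $v_x\in[1/\kappa,L]$ be their average weight. We use the subscripts $i$ and $\star$ for $x_i$ and $x_\star$. Under $\mathbb P_0$, the sample $h=(h_0,\dots,h_k)$ solves
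$$F(h)=\zeta=\sqrt{\alpha'}\,Z+\sum_{x\in\mathcal X}\sqrt{m_xv_x}\,Z'_x\,x,$$
where the coordinates of $Z$ and the $Z'_x$ are independent standard Gaussians.

Let $\mathcal T$ be the event that all $2d+2$ of these are at most $5\sqrt W$ in absolute value. Then $\mathbb P(\mathcal T^c)\le e^{-8W}$. On $\mathcal T$ we have $\|\zeta\|_{\Sigma^{-1}}\le Cd$, so Lemma 6(a) gives
$$\|h\|_V\le Cd^3,\qquad \langle F(h),h\rangle\le Cd^4. \tag{5}$$

Put $y=\langle x_\star,h\rangle$ and $D_\star=\mu(u_\star+y)-\mu(u_\star)$. All summands of $\langle F(h),h\rangle$ are nonnegative, so $m_\star yD_\star\le Cd^4$. If $|y|\ge1$, this bounds $m_\star|D_\star|$ directly. If $|y|<1$, we use $D_\star^2\le LyD_\star$. In both cases,
$$\rho\,\big|m_\star D_\star-\sqrt{m_\star v_\star}\,Z'_\star\big|\le C\rho d^4\sqrt{1+m_\star}\le Cd^{-2}.$$
On $\mathcal T$, coordinate $i\ge1$ of $F(h)=\zeta$ therefore gives
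$$\big|\alpha'h_i+m_iD(h_i-h_0)-\chi_i\big|\le Cd^{-2}, \tag{6}$$
where the variables $\chi_i=\sqrt{\alpha'}Z_i+\sqrt{m_iv_i}\,Z'_i$ are independent.

*Step 1: probes are not played too often.* A chosen probe $x_i$ is at least as good as both $\pm e_0$ under $\theta_\star+h$. This forces $h_i\ge0$ and $h_i-h_0\ge u_0$. On $\mathcal T$, (6) then gives $m_iD(u_0)\le C\sqrt{W(1+m_i)}$, and so $m_i<C_1W$.

Put $C_2=C_1+2$. Call a step *live* if all earlier steps are live, it is regular, and it is preceded by at most $N$ plays of $x_\star$ and at most $C_2a^2dW$ plays of probes.

The warm-up lasts at most $a^2dW$ steps. Liveness can therefore end through the count of probes only if a probe with $m_i\ge C_1W$ is chosen at a live step of phase 2. By (4), this has probability at most $Cne^{-4W}\le1/8$.

*Step 2: the shared coordinate is learned.* Put $t_0=a^2d^{12}$, which exceeds the length of the warm-up. Consider a live step $t>t_0$. One of the arms $x\in\{\pm e_0,x_\star\}$ has $m_x\ge d^{12}/6$. Since $\|x\|_{V^{-1}}\le m_x^{-1/2}$ and $\|x_\star-e_0\|_2\le2d^{-6}$, we obtain $\|e_0\|_{V^{-1}}\le Cd^{-6}$.

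Write $y_i=h_i-h_0$ and $f_i(y)=\alpha'y+m_iD(y)$. By (5) and (6), on $\mathcal T$,
$$|h_0|\le1/d,\qquad |f_i(y_i)-\chi_i|\le1/d\quad(1\le i\le k). \tag{7}$$
By (5) and (7), the sampled values $\langle x,\theta_\star+h\rangle$ of $\pm e_0$ and $x_\star$ are at most one on $\mathcal T$.

*Step 3: every probe soon has $m_i\ge m_0$.* Suppose that $m_i<m_0$ at a live step $t>t_0$. With probability at least $c$, the event $\mathcal T$ holds and $\chi_i\ge f_i(2)+1$. Then $y_i\ge2$ by (7), so $x_i$ has sampled value at least $3/2$ and some probe is chosen.

By (4), the algorithm plays a probe at such a step with probability at least $c$. At most $C_2a^2dW+1$ probes are played at live steps. The expected number of such steps is thus at most $Ca^2dW\le t_0$.

*Step 4: the optimal arm is then rarely played.* Consider a live step $t>t_0$ at which all $m_i\ge m_0$. If $x_\star$ is chosen, it is at least as good as $e_0$ under $\theta_\star+h$. On $\mathcal T$, this implies $\varsigma\sum_{i\ge1}h_i\ge-kg$. By (7),
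$$\sum_{i=1}^k\varsigma f_i^{-1}(\chi_i+\varsigma/d)\ \ge\ \varsigma\sum_{i=1}^ky_i\ \ge\ -kg-1 .$$
The summands on the left are independent. Cauchy–Schwarz and liveness give
$$\sum_{i=1}^k\frac1{m_i}\ge\frac{k^2}{C_2dW}\ge\frac k{2C_2W}.$$
By Lemma 10 and Markov's inequality,
$$\mathbb P_0(x_\star\text{ is a maximiser})\le\exp\Big(\gamma(kg+1)-\frac{c_1k}{2C_2W}\Big)+e^{-8W}.$$
Choose $g=c_1/(4\gamma C_2W)$. Since $W\ge d/W$, (4) shows that the algorithm plays $x_\star$ with probability at most $C_3e^{-c_2d/W}$.

*Conclusion.* Choose
$$N=4\big(2t_0+C_3ne^{-c_2d/W}\big).$$
Our reductions ensure that $N\le n/2$. By Steps 3 and 4, the expected number of plays of $x_\star$ at live steps is at most $N/4$. This number thus exceeds $N$ with probability at most $1/4$.

Combining this with Step 1 and Lemma 5, with probability at least $1/2$ all steps are live and $x_\star$ is played at most $n/2$ times. Hence
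$$\mathbb ER_n\ge c\rho gn\ge cd^{-13}\min\big\{n,\sqrt n\,e^{c_2d/(2W)}\big\}.$$

It remains to replace $W$ by $w+\log n$. If $w+\log n\le(1\wedge c_2/2)\sqrt d$, then $c_2d/(2W)\ge c_2\sqrt d/4\ge\frac12\log n$, and the minimum equals $n$. Otherwise $W\le C(w+\log n)$. ∎

**Proof of Corollary 3.** The upper bound follows from Theorem 1(a), the bound on $\tau$, and $R_n\le\Delta n$.

An arm played $N$ times has $\|x\|^2_{V_t^{-1}}\le1/N$. With at most $d+2$ arms, phase 1 therefore lasts at most $(d+2)(a^2w+1)\le3a^2d(w+1)$ steps. If $3a^2d(w+1)\le n/2$, apply Theorem 2 with $3(w+1)$ in place of $w$. Otherwise $n\le(d\ell_n)^C$, and the lower bound $c\sqrt n$ from the reductions suffices. ∎

## A Optimism

Let $\xi=H^{-1}\zeta$ be the linearised, centred sample, and put $\xi_j=\langle X_j,\xi\rangle$. By (1), $\xi$ has covariance at most $CV^{-1}$, so $\xi_j$ has variance at most $Cs_j^2\le C$. Consequently,
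$$\mathbb E\big[|\xi_j|^qe^{2M|\xi_j|}\big]\le Cs_j^q,\qquad q\in\{2,4\}. \tag{8}$$
We also use two elementary bounds, valid for all real $y$ and $r_j$:
$$|D_j(y)-\nu_jy|\le Cy^2e^{M|y|},\qquad \Big\|a^{-2}\sum_jr_jX_j\Big\|^2_{V^{-1}}\le a^{-2}\sum_jr_j^2. \tag{9}$$
The first is Taylor's theorem. The second follows from Cauchy–Schwarz and $a^{-2}\sum_jX_jX_j^\top\preceq V$.

**Proof of Proposition 7.** If the perturbation were $F(\xi)$ instead of $z+\zeta$, the sample would be $\xi$. By symmetry, $\langle x_\star,\xi\rangle\ge0$ with probability at least $1/2$, and then $\xi$ is optimistic. We bound the relative entropy $\mathcal K$ of the law of $F(\xi)$ with respect to $\mathcal N(z,\Sigma)$, by a change of variables as in Talagrand (1996).

Write $F(\xi)=\zeta+R$, where
$$R=a^{-2}\sum_j\big(D_j(\xi_j)-\nu_j\xi_j\big)X_j .$$
The map $\zeta\mapsto F(\xi)$ has Jacobian $J=F'(\xi)H^{-1}$. Therefore
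$$\begin{aligned}\mathcal K&=\mathbb E\big[\tfrac12\|\zeta+R-z\|^2_{\Sigma^{-1}}-\tfrac12\|\zeta\|^2_{\Sigma^{-1}}-\log\det J\big]\\&=\tfrac12\mathbb E\|R-z\|^2_{\Sigma^{-1}}+\mathbb E\big[\operatorname{tr}(J-I)-\log\det J\big].\end{aligned}$$
The second line uses Gaussian integration by parts, which is justified since $R$ and $J$ grow at most exponentially. By (8) and (9), the first term is at most $\|z\|^2_{\Sigma^{-1}}+CS$.

For the second term, put
$$y_j=\log\frac{\nu(u_j+\xi_j)}{\nu_j},\qquad p_j=a^{-2}\nu_j\|X_j\|^2_{H^{-1}} .$$
Then $|y_j|\le M|\xi_j|$, $p_j\le Ca^{-2}s_j^2$, and $\operatorname{tr}(J-I)=\sum_jp_j(e^{y_j}-1)$.

We bound the determinant as in Ball (1989). By the Cauchy–Binet formula, the function
$$y\mapsto\log\det\Big(\alpha I+a^{-2}\sum_je^{y_j}\nu_jX_jX_j^\top\Big)$$
is the logarithm of a nonnegative combination of exponentials of linear forms. It is thus convex, and its gradient at zero is $(p_j)$. Hence $\log\det J\ge\sum_jp_jy_j$. By (8), the second term is at most
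$$\sum_jp_j\,\mathbb E[e^{y_j}-1-y_j]\le C\sum_jp_js_j^2\le CS .$$

Finally, let $p=\mathbb P_z(\text{optimistic})$. The data-processing inequality gives $\mathcal K\ge\frac12\log(1/p)-\log2$. Rearranging proves the claim. ∎

## B Implicit warm-up

If wild samples are rare, then the sample must typically underestimate every poorly explored arm by many standard deviations. We show that the nonlinearity of $F$ cannot do this to many arms at once.

**Proof of Proposition 8.** By (1), $S\le b^2d$, so we may assume that $\Lambda$ exceeds any given constant. Let $h=F^{-1}(\zeta)$, and write $h_j=\langle X_j,h\rangle$ in this proof. We keep the notation of Appendix A.

*Step 1: poorly explored arms are underestimated.* Put $c_0=1/(4L\sqrt\kappa)$. Call $j$ *loose* if $c_0\sqrt\Lambda\,s_j\ge2B$. Fix a loose $j$, and put
$$r=\frac{\sqrt\Lambda}{2\sqrt\kappa\,s_j},\qquad h'=F^{-1}(\zeta+rX_j).$$
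Then $\|rX_j\|^2_{\Sigma^{-1}}\le\Lambda/4$. By (2) and regularity, each of $h$ and $h'$ is wild with probability at most $Ce^{\Lambda/4}e^{-\Lambda/2}\le1/8$.

When both are tame, Lemma 6(c) gives
$$h_j\le\langle X_j,h'\rangle-rs_j^2/L\le2B-2c_0\sqrt\Lambda\,s_j .$$
Since $\mathbb P(\xi_j\ge0)\ge1/2$, every loose $j$ satisfies
$$\mathbb P\big(h_j\le-c_0\sqrt\Lambda\,s_j\ \text{ and }\ \xi_j\ge0\big)\ge1/4. \tag{10}$$

*Step 2: the sample is close to its linearisation.* Let $\bar\xi_j$ be $\xi_j$ clipped to $[-\omega,\omega]$, where $\omega=1/(\kappa L)$. Then $|\nu_j\bar\xi_j|\le1/\kappa\le|D_j(\pm1)|$, so there is $y_j\in[-1,1]$ with $D_j(y_j)=\nu_j\bar\xi_j$. Collect the clipped parts in
$$U=a^{-2}\sum_j\nu_j(\xi_j-\bar\xi_j)X_j .$$
This is an odd, Lipschitz function of $\xi$, so it has mean zero.

The Gaussian Poincaré inequality states that $\operatorname{Var}\phi(\xi)\le\mathbb E\|\nabla\phi(\xi)\|^2_{\operatorname{Cov}\xi}$ for Lipschitz $\phi$ (Boucheron et al., 2013, Theorem 3.20). Apply it to coordinate $i$ of $U$, and use (9):
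$$\mathbb EU_i^2\le C\,\mathbb E\Big\|a^{-2}\sum_j\nu_j\mathbf 1\{|\xi_j|>\omega\}X_{j,i}X_j\Big\|^2_{V^{-1}}\le Ca^{-2}\sum_jX_{j,i}^2\,\mathbb P(|\xi_j|>\omega).$$
Markov's inequality gives $\mathbb P(|\xi_j|>\omega)\le Cs_j^4$. Summing over $i$ yields $\mathbb E\|U\|_2^2\le CS$.

The equation $F(h)=H\xi$ can be written as
$$\alpha(h-\xi)+a^{-2}\sum_j\big(D_j(h_j)-D_j(y_j)\big)X_j=U .$$
Put $T_j=(D_j(h_j)-D_j(y_j))(h_j-\xi_j)$. Taking the inner product with $h-\xi$ gives
$$a^{-2}\sum_jT_j=\langle U,h-\xi\rangle-\alpha\|h-\xi\|_2^2\le\frac{\|U\|_2^2}{4\alpha}.$$

Since $D_j$ is increasing, $T_j$ can be negative only if $h_j$ lies between $y_j$ and $\xi_j$. In that case, $-T_j\le Le^{M|\xi_j|}(y_j-\xi_j)^2$.

Moreover, $|y_j-\xi_j|\le C\xi_j^2$. For $|\xi_j|>\omega$, this follows from $|y_j|\le1$. For $|\xi_j|\le\omega$, it follows from $|y_j-\xi_j|\le\kappa|\nu_j\xi_j-D_j(\xi_j)|$ and (9).

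By (8), the negative part of $T_j$ therefore has mean at most $Cs_j^4$. We conclude that
$$a^{-2}\sum_j\mathbb E(T_j)_+\le CS. \tag{11}$$

*Step 3: loose indices contribute little.* On the event in (10), we have $h_j\le-1$ and $D_j(y_j)\ge0$. Since $s_j\le b$,
$$T_j\ge\kappa^{-1}c_0\sqrt\Lambda\,s_j\ge c\sqrt\Lambda\,s_j^4 .$$
By (10) and (11), the loose indices contribute at most $CS/\sqrt\Lambda\le S/2$ to $S$. All other indices have $s_j^2\le C/\Lambda$, and by (1) they contribute at most $Cd/\Lambda$. Thus $S\le S/2+Cd/\Lambda$. ∎

## C Confidence and bias

The first proof is a standard mixture argument; compare Faury et al. (2020), Janz et al. (2024) and Lee et al. (2024).

**Proof of Lemma 5.** Let $Z_t=\sum_{j\le t}(Y_j-\mu(u_j))X_j$ and
$$\phi_t(v)=\langle v,Z_t\rangle-\sum_{j\le t}\nu_j\langle v,X_j\rangle^2 .$$
For $|y|\le1/M$, we have $\psi(u+y)-\psi(u)-y\mu(u)\le\nu(u)y^2$. Hence $e^{\phi_t(v)}$ is a supermartingale whenever $\|v\|_2\le1/M$. By Ville's inequality, with probability at least $1-n^{-2}$, its average over this ball never exceeds $n^2$.

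Work on that event, and let $\|v\|_2\le1/(2M)$. The ball of radius $1/(2M\sqrt{nL})$ about $v$ occupies a fraction $(4nL)^{-d/2}$ of the larger ball. For $t\le n$, the average of $\phi_t$ over it is at least $\phi_t(v)-1$. Jensen's inequality gives
$$\phi_t(v)\le1+2\log n+d\ell_n/2\le4d\ell_n .$$
Take $v$ to be the positive multiple of $H_t^{-1}Z_t$ with $\|v\|_{H_t}=\sqrt\lambda/(2M)$. Then
$$\|Z_t\|_{H_t^{-1}}\le\frac{\sqrt\lambda}{2M}+\frac{8Md\ell_n}{\sqrt\lambda}\le a .$$
Finally, $\nabla\mathcal L_t(\theta_\star)=\lambda\theta_\star-Z_t$ and $\|\lambda\theta_\star\|_{H_t^{-1}}\le\sqrt\lambda\,b=a$. Thus $\|\nabla\mathcal L_t(\theta_\star)\|_{H_t^{-1}}\le2a$, which is regularity of step $t+1$. ∎

**Proof of Lemma 10.** Assume that $\gamma,\varepsilon_0\le1\le m$. Put $y=f^{-1}(\chi)$ and $\beta=f'(0)$, so that $cm\le\beta\le Cm$. Let $E=\{|\chi|\le m/\kappa\}$.

Since $f'\ge m/\kappa$ on $[-1,1]$, on $E$ we have $|y|\le\kappa|\chi|/m\le1$. Taylor's theorem gives $\chi=\beta y+\frac12m\nu'(-u_0)y^2+O(m|y|^3)$, and hence
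$$y=\frac\chi\beta-\frac{m\nu'(-u_0)}{2\beta^3}\chi^2+O\Big(\frac{|\chi|^3}{m^3}\Big).$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, on $E$ we obtain
$$e^{\gamma\varsigma y}\le q(\chi):=1+\frac{\gamma\varsigma\chi}\beta-\frac{\gamma m|\nu'(-u_0)|}{2\beta^3}\chi^2+\frac{\gamma^2\kappa^2\chi^2}{m^2}+\frac{C|\chi|^3}{m^3}.$$

To handle $E^c$, note that $|y|\le|\chi|/\alpha'$ always. Thus $\mathbb Ee^{2\gamma|y|}\le Ce^{C\gamma^2m}$. Also $\mathbb Eq(\chi)^2\le C$ and $\mathbb P(E^c)\le Ce^{-cm}$. Since $cm\le\mathbb E\chi^2\le Cm$, Cauchy–Schwarz gives
$$\mathbb Ee^{\gamma\varsigma y}\le\mathbb Eq(\chi)+Ce^{(C\gamma^2-c)m}\le1+\frac{\gamma(C\varepsilon_0+C\gamma-c)}m+\frac C{m^{3/2}}+Ce^{(C\gamma^2-c)m}.$$
The constants here do not depend on $\gamma$, $\varepsilon_0$ or $m$. Choose $\gamma$ and $\varepsilon_0$ small, and then $m_0$ large. For $m\ge m_0$, the right-hand side is at most $1-c_1/m\le e^{-c_1/m}$. ∎
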